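\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Time--Approximation Trade-offs for Target Set Selection in Hierarchical Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean regulatory network can be driven to a desired fixed point by pinning a target set of an associated graph. For hierarchical networks of $n$ excitatory and inhibitory nodes with threshold dynamics, Clark et al.\ gave a $\log n$ approximation of the minimum target set. In this paper, we study how far this guarantee can be improved when the number $k\geq 2$ of copies per level is fixed. Assuming the Exponential Time Hypothesis (ETH), we prove that no polynomial-time algorithm has a constant ratio, or even ratio $(\log n)^{o(1/\log\log\log n)}$. Under ETH, we also prove that the best ratio in time $n^{O(T)}$ is $(\log n)^{\Theta(1/\log T)}$ for every sufficiently regular $T$ between $(\log\log n)^3$ and a small fixed power of $\log n$, and that exact solution takes time $n^{\Theta(\log n)}$. When each hub is joined to its whole module, the lower bounds hold for purely inhibitory networks, whereas purely excitatory networks are solved exactly in time $O(n\log^2 n)$. When hubs are joined only to peripheral nodes, the lower bounds hold without inhibition and also apply to the exact pinning control problem.
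\end{abstract}

\section{Introduction}
\label{sec:intro}
Stable cell types and disease states are commonly modeled as fixed points of a Boolean network of genes. An intervention holds a few genes at prescribed values and relies on regulation to bring the others into agreement. Since each controlled gene has a cost, one seeks a small input set that works from every initial state.

Clark, Lee, Alomair, Bushnell, and Poovendran \cite{clark} showed that it suffices to solve an instance of target set selection (TSS). Because TSS is hard in general, they turned to topologies that are typical of biological systems. For threshold networks they gave exact algorithms on cliques and trees of cliques. For hierarchical networks based on the model of Ravasz et al.\ \cite{ravasz02}, they obtained an approximation ratio of $\log n$ \cite[Proposition 5]{clark}, with no accompanying lower bound.

The usual hardness proofs do not reach these networks. The graph is determined by its depth and the number of copies per level, so a reduction cannot choose the edges. A hub sees only a total count from its module and cannot tell which genes contributed. Moreover, the problem can be solved in quasi-polynomial time, so it is unlikely to be NP-hard.

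In this paper, we prove lower bounds for these networks together with matching algorithms. The main construction uses the number of active hubs as a clock, which lets a single count test many different inequalities in succession. Nesting the construction multiplies the approximation gap. For a fixed number $k\geq2$ of copies per level, our contributions are as follows, with all lower bounds conditional on ETH:
\begin{itemize}
\item We prove that the minimum target set cannot be approximated within $(\log n)^{o(1/\log\log\log n)}$ in polynomial time. In particular, the ratio of \cite{clark} cannot be reduced to a constant.
\item We show that the best ratio in time $n^{O(T)}$ is $(\log n)^{\Theta(1/\log T)}$, for regular $T$ between $(\log\log n)^3$ and a small fixed power of $\log n$. For example, for small fixed $\epsilon>0$, the best ratio in time $n^{O((\log n)^{\epsilon})}$ is $2^{\Theta(1/\epsilon)}$.
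\item We show that a minimum target set can be computed in time $n^{O(\log n)}$, but not in time $n^{o(\log n)}$.
\item We show that, in the wiring used in \cite{clark}, the hardness is caused by inhibition: purely excitatory networks are solved exactly by a greedy rule. In the sparser wiring of Ravasz and Barab\'asi \cite{ravasz03}, the lower bounds hold even without inhibition, and they apply to the smallest input set that guarantees convergence.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the model. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} gives the algorithms, and Section \ref{sec:conclusion} discusses what remains open.

\section{Related Work}
\label{sec:related}
On general graphs, TSS has no polynomial-time $2^{\log^{1-\epsilon}n}$ approximation unless NP has quasi-polynomial algorithms \cite{chen}. Exact polynomial algorithms are known for undirected trees \cite{chen}, cliques \cite{nichterlein}, and block-cactus graphs \cite{chiang}.

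Hierarchical networks have treewidth $w=O(\log n)$. On undirected graphs of treewidth $w$, Ben-Zwi et al.\ \cite{benzwi} solved TSS in time $n^{O(w)}$ and gave a conditional lower bound of $n^{\Omega(\sqrt w)}$. Ehard and Rautenbach \cite{ehard} obtained ratio $w+1$ in polynomial time, and Chu and Lin \cite{chu} obtained ratio $O(1+w/T)$ in time $n^{T+O(1)}$. For $w=\Theta(\log n)$, these results give a constant ratio only in time $n^{\Theta(\log n)}$. We know of no earlier lower bound for the hierarchical model.

Several of our ingredients have precedents. Complementary counts and guard nodes appear in the TSS reductions of Dvo\v{r}\'ak, Knop, and Toufar \cite{dvorak}. Our covering programs use encodings that are familiar from multidimensional knapsack, as in Doron-Arad, Kulik, and Manurangsi \cite{doronarad}. Recursive composition on trees was used to prove inapproximability by Halperin and Krauthgamer \cite{halperin}. On the algorithmic side, we describe subproblems by boundary orders and demands as in \cite{benzwi}, and we reduce to small optima by a separator argument as in \cite{ehard,chu}. Lemma \ref{lem:search} was suggested by the separated pairs of sets used in lower bounds for separation dimension \cite{basavaraju}.

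\section{Model and Background}
\label{sec:model}
This section defines the dynamics, the selection problem, and the topologies, and then states the results from complexity theory that we use. Logarithms are binary, $[m]=\{1,\ldots,m\}$, and algorithms are deterministic.

\subsection{Regulatory Network Model}
We follow \cite{clark}. The nodes of an undirected graph $G=(V,E)$ are divided into an excitatory set $\mathcal E$ and an inhibitory set $\mathcal I$. Node $i$ has neighbor set $N(i)$, state $x_i\in\{0,1\}$, and integer threshold $\tau_i$. Its next state is $1$ if and only if
$$\sum_{j\in N(i)\cap\mathcal E}x_j-\sum_{j\in N(i)\cap\mathcal I}x_j\geq\tau_i.$$
A fixed point $\mathbf x^*$ is given. A set $S$ \emph{guarantees convergence} if holding $x_i=x_i^*$ for $i\in S$ brings every initial state to $\mathbf x^*$.

\subsection{The Target Set Selection Problem}
Consider a digraph with integer thresholds $\theta$. Initially the nodes of a set $X$ are active, and any other node $v$ becomes active once it has $\theta(v)$ active in-neighbors. The final active set does not depend on the order of activation, so we may activate nodes one at a time. The set $X$ is a \emph{target set} if all nodes become active. We write $\OPT$ for the minimum size of a target set.

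The digraph $\hat G$ of a regulatory network has an arc $(j,i)$ when $j\in N(i)$ and either $j\in\mathcal E$ and $x_j^*=x_i^*$, or $j\in\mathcal I$ and $x_j^*\neq x_i^*$. Its thresholds are\footnote{For $x_i^*=0$, the expression printed in \cite{clark} is $\tau_i+|N(i)\cap\mathcal E|$. We use the value that the convergence argument requires.}
\begin{equation}
\label{eq:theta}
\theta(i)=\begin{cases}
|N(i)\cap\mathcal I|+\tau_i,&x_i^*=1,\\
|N(i)\cap\mathcal E|-\tau_i+1,&x_i^*=0.
\end{cases}
\end{equation}
If $\theta(i)$ in-neighbors of $i$ have their desired states, then $i$ moves to $x_i^*$ whatever the other states are. Hence every target set guarantees convergence \cite[Lemma 1]{clark}. Substitution also shows that $\mathbf x^*$ is a fixed point exactly when each $\theta(i)$ is at most the in-degree of $i$ in $\hat G$. All approximation ratios below refer to $\OPT$ for $(\hat G,\theta)$.

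If $\mathcal I=\emptyset$ and $\mathbf x^*=\mathbf 1$, the pinned trajectory that starts from the indicator vector of $S$ is the activation process itself. In this case, $S$ guarantees convergence \emph{if and only if} it is a target set.

\subsection{Hierarchical Networks}
Fix $k\geq2$; implied constants may depend on $k$. The network of depth one is a clique on a hub and $k$ other nodes. Each further level adds $k$ copies of the current network and connects them to the original hub. The network of depth $d$ thus has $n=(k+1)^d$ nodes, which we name by the words in $\{0,\ldots,k\}^d$.

\begin{definition}
In both wirings below, words that differ only in the last letter are adjacent. The other edges are as follows, for every $r\in[d]$ and every word $u$ of length $d-r$.
\begin{itemize}
\item In the \emph{full wiring} $G_d$, the node $u0^r$ is adjacent to every other word that begins with $u$.
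\item In the \emph{peripheral wiring} $H_d$, the node $u0^r$ is adjacent to the words $uw$ with $w\in[k]^r$.
\end{itemize}
\end{definition}

Algorithm 2 of \cite{clark} assumes the full wiring, since it lets a hub lower every threshold in the copies beneath it. The peripheral wiring is that of \cite{ravasz03}. Our lower bounds hold separately for each of two classes of instances:
\begin{itemize}
\item \emph{Class I}: the graph is $G_d$ and all nodes are inhibitory.
\item \emph{Class P}: the graph is $H_d$, all nodes are excitatory, and $\mathbf x^*=\mathbf 1$.
\end{itemize}

The \emph{closure} of a rooted forest joins each node to all of its proper ancestors. The \emph{height} of the forest is the largest number of nodes on a path from a root. The graph $G_d$ is the closure of a tree of height $d+k$. Indeed, $G_1$ is the closure of a path, and at each level the roots of the new copies become children of the hub. The graph $H_d$ is a subgraph of $G_d$.

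\subsection{Complexity Background}
By the sparsification lemma \cite{ipz}, ETH implies that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$. We also use the PCP theorem with quasi-linear length.

\begin{proposition}[\cite{dinur,bensasson}]
\label{prop:pcp}
There are positive integers $a,r$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with $s$ clauses, $s$ sufficiently large, it outputs a list of $m$ constraints, each on at most $r$ Boolean variables, where $s\leq m\leq s(\log s)^a$. If the formula is satisfiable, so is the list. Otherwise, every assignment satisfies at most half of the list.
\end{proposition}

The inequality $m\geq s$ is obtained by repeating the list if necessary.

\section{Lower Bounds for Input Selection}
\label{sec:lower}
This section first embeds a flexible family of bipartite graphs in the hierarchical networks. We then use these graphs to simulate powers of a covering program, and derive the lower bounds.

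\subsection{Embedding Hub--Leaf Instances}
A \emph{hub--leaf instance} is a TSS instance defined on a rooted tree, whose internal nodes we call hubs. Its graph is undirected, joins each leaf to all hubs above it, and has no other edges. Each threshold lies between zero and the degree.

\begin{lemma}
\label{lem:embed}
Suppose that a hub--leaf instance has $\ell$ leaves and at most $h$ hubs on each path from the root. For any $d\geq h+\log\ell+1$, one can construct in time $2^{O(d)}$ an instance of depth $d$ with the same value of $\OPT$, in either Class I or Class P.
\end{lemma}

\begin{IEEEproof}
Let $\ell_v$ be the number of leaves in the subtree of $v$. By Kraft's inequality, the children $v'$ of $v$ can be given prefix-free codewords over $\{1,2\}$ of lengths $\lfloor\log(\ell_v/\ell_{v'})\rfloor+1$. The \emph{address} of a node is the concatenation of the codewords on its path from the root. Addresses have length at most $h+\log\ell\leq d-1$, and the prefix order on addresses is the ancestor order.

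Extend each address to length $d$, using zeros for hubs and ones for leaves. No two images of leaves are adjacent, since they contain no zero and differ before the last letter. Among the images, the neighbors that a hub has in $G_d$ are its proper ancestors and descendants. In $H_d$, they are just the leaves below it.

For Class P we have $\hat G=H_d$. For Class I, set $x^*_i=1$ on the images of hubs and $x_i^*=0$ elsewhere, so that $\hat G$ omits the edges between hubs. In both cases the images induce the hub--leaf graph in $\hat G$.

Set $\theta=0$ on all nodes that are not images. Give each image its original threshold plus its number of in-neighbors that are not images. The added nodes activate at no cost and exactly cancel this increase, so $\OPT$ is unchanged. Finally, solve (\ref{eq:theta}) for $\tau$. No value of $\theta$ exceeds the in-degree, and hence $\mathbf x^*$ is a fixed point.
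\end{IEEEproof}

\subsection{Simulating Powers of a Covering Program}
A \emph{covering program} consists of a matrix $A\in\{0,\ldots,B\}^{q\times C}$, with $B\geq1$, and nonnegative integer demands $b_1,\ldots,b_q$. A \emph{cover} is a set $J\subseteq[C]$ with $\sum_{p\in J}A_{cp}\geq b_c$ for every row $c$. Let $\kappa$ be the minimum size of a cover. In this subsection we assume $1\leq\kappa<\infty$, so that $[C]$ is a cover.

Fix integers $L,M\geq1$ and put
$$\mu_j=2M(3q+1)^{L-j},\qquad 0\leq j\leq L.$$
We define hub--leaf instances $Q_0,\ldots,Q_L$. The instance $Q_j$ has $w_j$ leaves and an \emph{output level} $\sigma_j\leq w_j$.

The instance $Q_0$ is a path of $\mu_0$ hubs of threshold $1$, with $M+1$ leaves of threshold $\mu_0$ attached to its last hub. One of these leaves is called the \emph{key}. We set $\sigma_0=M$.

For $j\geq1$, write $\mu=\mu_j$ and $W=Cw_{j-1}+M$. The tree of $Q_j$ has three parts.
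\begin{enumerate}
\item The \emph{spine} is a path starting at the root. It consists of groups $\Gamma_1,\ldots,\Gamma_q$ of $2\mu$ hubs each.
\item For each column $p$, a path called \emph{branch} $p$ is attached to the end of the spine. It consists of groups $\Pi_{p,1},\ldots,\Pi_{p,q}$ of $\mu$ hubs each.
\item To the end of branch $p$ we attach a copy of $Q_{j-1}$, called \emph{copy} $p$. For each row $c$, we also attach two \emph{bundles} of leaves $Y_{p,c}$ and $Z_{p,c}$, of sizes $WA_{cp}$ and $2W$.
\end{enumerate}
We call $c$ the \emph{index} of $\Gamma_c$, $\Pi_{p,c}$, $Y_{p,c}$, and $Z_{p,c}$. For $1\leq c\leq q+1$, let
$$e_{p,c}=\sum_{c'<c}\left(|Y_{p,c'}|+|Z_{p,c'}|\right),\qquad e_c=\sum_p e_{p,c}.$$
The copies keep their thresholds, and the new nodes have the following ones:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Nodes & $\Pi_{p,c}$ & $Y_{p,c}$ & $\Gamma_c$ & $Z_{p,c}$\\
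\hline
Threshold & $e_{p,c}+\sigma_{j-1}$ & $(3c-2)\mu$ & $e_c+Wb_c$ & $(3c-1)\mu$\\
\hline
\end{tabular}
\end{center}
We set $\sigma_j=e_{q+1}$. Since $\sigma_{j-1}\leq W$ and $[C]$ is a cover,
\begin{equation}
\label{eq:room}
e_{p,c}+\sigma_{j-1}\leq e_{p,c+1},\qquad e_c+Wb_c+2W\leq e_{c+1}.
\end{equation}
In particular, the threshold of each hub is at most the number of non-key leaves below it. Also, each leaf has threshold at most $\mu_0$ and at most its degree.

Intuitively, the active hubs above a leaf form a clock that ticks once per $\mu$ hubs. When row $c$ is tested, a branch whose copy has reached its output level runs one tick ahead and releases $WA_{cp}$ leaves early. If enough leaves are released, the spine advances and all other branches catch up. This erases the evidence for row $c$ before the next row is tested. Lower levels have longer ticks, so all the clocks above a copy amount to less than one of its own ticks.

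We say that the process runs with \emph{help} $\lambda$ if every leaf threshold is lowered by $\lambda$. This accounts for up to $\lambda$ active hubs above the root.

\begin{lemma}
\label{lem:module}
The following hold for $0\leq j\leq L$.
\begin{enumerate}
\item[(a)] Some set of $\kappa^j$ keys activates at least $\sigma_j$ leaves of $Q_j$ without help. For $j=1$, the keys of the copies indexed by any cover suffice.
\item[(b)] Let $X$ be a set of fewer than $\kappa^j$ nodes of $Q_j$, of which fewer than $M$ lie outside the copies of $Q_0$. With help $\mu_j-M$, the process started from $X$ ends with at most $\sigma_j-M$ active leaves.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction on $j$. In $Q_0$, the key activates all hubs and then all leaves. In (b), the set $X$ is empty and all thresholds remain positive, so nothing is activated. Now let $j\geq1$.

\emph{Proof of (a).} Take a cover $J$, and in each copy $p\in J$ select the $\kappa^{j-1}$ keys given by induction. Suppose that all groups and bundles of index less than $c$ are active. For $p\in J$, the group $\Pi_{p,c}$ reaches its threshold. The spine and branch $p$ then contain at least $(3c-2)\mu$ active hubs, so $Y_{p,c}$ activates. These bundles contain at least $Wb_c$ leaves, so $\Gamma_c$ activates.

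Every bundle leaf now has at least $(3c-1)\mu$ active neighbors. Thus $Y_{p,c}$ and $Z_{p,c}$ activate for all $p$, and by (\ref{eq:room}) so does $\Pi_{p,c}$. Repeating this for $c=1,\ldots,q$ activates all $\sigma_j$ bundle leaves.

\emph{Proof of (b).} Let $J$ be the set of columns whose copies contain at least $\kappa^{j-1}$ nodes of $X$. Then $|J|<\kappa$, so some row $c$ has $\sum_{p\in J}A_{cp}\leq b_c-1$. Even if the spine and all branches are active, a copy receives help at most
$$\mu-M+3q\mu=\mu_{j-1}-M.$$
By induction, each copy $p\notin J$ therefore has at most $\sigma_{j-1}-M$ active leaves at all times.

Let $U$ be the union of $X$, all copies, all groups and bundles of index less than $c$, and the sets $\Pi_{p,c}$ and $Y_{p,c}$ with $p\in J$. As long as the active set is contained in $U$, the number of active leaves is at most
\begin{equation}
\label{eq:count}
e_c+W(b_c-1)+Cw_{j-1}+(M-1)=e_c+Wb_c-1.
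\end{equation}
Suppose that $v$ is the first node outside $U$ to activate. There are four cases.
\begin{itemize}
\item Node $v$ is in the spine. Its index is at least $c$, so by (\ref{eq:room}) its threshold is at least $e_c+Wb_c$. This exceeds (\ref{eq:count}).
\item Node $v$ is in a branch $p\notin J$. It has at most $e_{p,c}+(\sigma_{j-1}-M)+(M-1)$ active neighbors, while its threshold is at least $e_{p,c}+\sigma_{j-1}$.
\item Node $v$ is in a branch $p\in J$. Its index exceeds $c$, so its threshold is at least $e_{p,c+1}$. It has at most $e_{p,c}+WA_{cp}+w_{j-1}+M-1<e_{p,c+1}$ active neighbors.
\item Node $v$ is in a bundle of branch $p$. The help and the hubs in $X$ together contribute at most $(\mu-M)+(M-1)<\mu$. If $p\notin J$, the other active hubs contribute at most $(3c-3)\mu$, and the threshold is at least $(3c-2)\mu$. If $p\in J$, they contribute at most $(3c-2)\mu$, and the threshold is at least $(3c-1)\mu$.
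\end{itemize}
Each case is impossible, so the process stays in $U$. By (\ref{eq:room}) and (\ref{eq:count}), at most $e_{c+1}-2W\leq\sigma_j-M$ leaves become active.
\end{IEEEproof}

To complete the construction, place above the root of $Q_L$ a path of $\mu_0$ hubs of threshold $\sigma_L$, called the \emph{crown}. Denote the resulting instance by $Q^*$.

\begin{proposition}
\label{prop:power}
The instance $Q^*$ has at most $6M(3q+1)^L$ hubs on each path from the root and at most $(M+1)(7qC^2B)^L$ leaves. Its optimum satisfies
$$\min\{\kappa^L,M\}\leq\OPT\leq\kappa^L.$$
\end{proposition}

\begin{IEEEproof}
Since $3q\mu_j=\mu_{j-1}-\mu_j$, a path has at most $2\mu_0+\sum_{j=1}^L3q\mu_j<3\mu_0$ hubs. Since $W\leq2Cw_{j-1}$, we have
$$w_j\leq Cw_{j-1}+Cq(B+2)W\leq7qC^2Bw_{j-1}.$$

The keys of Lemma \ref{lem:module}(a) activate the crown. The crown activates every leaf, and the leaves activate every hub. Hence $\OPT\leq\kappa^L$.

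Now let $|X|<\min\{\kappa^L,M\}$. Until a crown hub outside $X$ activates, $Q_L$ receives help less than $M=\mu_L-M$. By Lemma \ref{lem:module}(b), it has fewer than $\sigma_L$ active leaves, so no such hub ever activates. The crown has more than $|X|$ hubs, and therefore $X$ is not a target set.
\end{IEEEproof}

\subsection{Hardness of Approximation}
We apply Proposition \ref{prop:power} to a program with few rows and a constant gap.

\begin{lemma}
\label{lem:gap}
Given the list of Proposition \ref{prop:pcp} and an integer $2\leq t\leq m$, one can construct in time $2^{O(m/t)}m^{O(1)}$ a covering program with $q=t^2$, $B=2^{O(m/t)}$, and $C\leq tB$. It has $\kappa=t$ if the formula is satisfiable, and $5t/4\leq\kappa\leq\infty$ otherwise.
\end{lemma}

\begin{IEEEproof}
Divide the constraints into $t$ blocks of size at most $\lceil m/t\rceil\leq2m/t$, and let $B=2^{r\lceil m/t\rceil}$. There is a column $(i,\alpha)$ for each assignment $\alpha$ to the variables of block $i$ that satisfies the block. For each block, one row requires at least one of its columns.

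For each ordered pair $i\neq j$ there is a row with demand $B$. Let $\nu(\alpha)<B$ be the binary number formed by the values of the variables shared by blocks $i$ and $j$, read in a fixed order. In this row, column $(i,\alpha)$ has entry $\nu(\alpha)$, column $(j,\beta)$ has entry $B-\nu(\beta)$, and all other entries are zero. If exactly one column is chosen from each of these two blocks, then rows $(i,j)$ and $(j,i)$ both hold if and only if the two assignments agree.

A satisfying assignment thus gives a cover of size $t$, which is minimum. In a cover of size less than $5t/4$, fewer than $t/4$ blocks have several columns, and these blocks contain fewer than $m/2$ constraints. The columns of the other blocks agree pairwise. They therefore define an assignment that satisfies more than half of the list.
\end{IEEEproof}

Call a positive integer function $T(n)$ \emph{regular} if it is nondecreasing, is computable in time $n^{O(1)}$, and satisfies $T(2n)\leq2T(n)$ for large $n$. Rounded positive rational powers of $\log n$ and $\log\log n$ are examples.

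\begin{theorem}
\label{thm:apx}
Assume ETH. There is a constant $\delta>0$ with the following property. If $T$ is regular and $\log\log n\leq T(n)\leq(\log n)^\delta$ for large $n$, then no algorithm running in time $n^{O(T(n))}$ achieves ratio
$$(\log n)^{\delta/\log T(n)}$$
on all large instances of Class I. The same holds for Class P.
\end{theorem}

\begin{IEEEproof}
Let $\delta=1/(50(a+4))$, with $a$ as in Proposition \ref{prop:pcp}. Given a formula with $s$ clauses, $s$ large, let $d$ be the largest integer such that
$$d\cdot T\big((k+1)^d\big)\leq s/\log s.$$
Write $n=(k+1)^d$ and $T=T(n)$. Maximality and regularity give $s/\log s=O(dT)$. Since $\log d\leq T=O(d)$, it follows that $\log s=O(\log d)=O(T)$. The list of Proposition \ref{prop:pcp} therefore has $m=O(dT^{a+2})$ constraints. Set
$$t=T^{a+4},\qquad L=\left\lfloor\frac{\log d}{6\log t}\right\rfloor,\qquad M=(2t)^L.$$
For large $s$ we have $8\leq t\leq(\log n)^{1/50}\leq d^{1/6}$. Hence $t\leq m$, $L\geq1$, and $L\geq\log d/(12\log t)$.

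Construct the program of Lemma \ref{lem:gap}. If the set of all columns is not a cover, the formula is unsatisfiable. Otherwise construct $Q^*$. The number of hubs on a path is at most
$$6\big(2t(3t^2+1)\big)^L\leq6t^{4L}\leq6d^{2/3}.$$
The logarithm of the number of leaves is
$$O\big(L(m/t+\log t)\big)=O\big(d\log d/T^2+\log d\big)=o(d).$$
Lemma \ref{lem:embed} thus embeds $Q^*$ in a network of depth exactly $d$.

If the formula is satisfiable, then $\OPT\leq t^L$. Otherwise $\OPT\geq(5t/4)^L$. Because $\log n=O(d)$, for large $s$ the gap satisfies
$$(5/4)^L\geq2^{L/4}\geq d^{\,1/(48(a+4)\log T)}>(\log n)^{\delta/\log T}.$$
An algorithm with the stated ratio would distinguish the two cases. Including the construction, it would decide the formula in time $2^{O(dT)}s^{O(1)}=2^{O(s/\log s)}$, contrary to ETH.
\end{IEEEproof}

Taking $T(n)=\lceil\log\log n\rceil$ gives the following limit on polynomial-time algorithms.

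\begin{corollary}
\label{cor:poly}
Under ETH, neither Class I nor Class P admits a polynomial-time algorithm with ratio $(\log n)^{o(1/\log\log\log n)}$. In particular, neither admits a constant ratio in polynomial time.
\end{corollary}

\subsection{Hardness of Exact Selection}
In Proposition \ref{prop:power}, the depth grows with the size of the sets to be excluded. For a tight bound on exact algorithms, we avoid this loss by forcing the entire budget onto keys and guards.

\begin{theorem}
\label{thm:exact}
Under ETH, $\OPT$ cannot be computed in time $n^{o(\log n)}$ on Class I or on Class P.
\end{theorem}

\begin{IEEEproof}
Take a 3-CNF formula with $s$ clauses and no unused variables, and let $t=\lceil\sqrt s\rceil$. Replace a clause with literals $l_1,l_2,l_3$ by the equation $l_1+l_2+l_3+y+y'=3$, where $y$ and $y'$ are new Boolean variables. Divide the variables into $t$ blocks of size $O(t)$, and the equations into $t$ batches of size at most $t$.

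Add the equations of batch $c$ with weights $1,6,6^2,\ldots$. No carries occur, so the batch is equivalent to one equation $\sum_i f_c(i,\alpha_i)=g_c$. Here $\alpha_i$ is the assignment to block $i$, and $0\leq f_c,g_c<B=6^t$.

Form a covering program whose columns are all pairs $(i,\alpha)$. For each block, one row requires at least one of its columns. Batch $c$ gives a row with entries $f_c$ and demand $g_c$, and a row with entries $B-f_c$ and demand $tB-g_c$. Then $q=3t$ and $C=2^{O(t)}$. Moreover $\kappa\geq t$, with equality exactly when the formula is satisfiable. As before, we may assume that $\kappa<\infty$.

Construct $Q^*$ with $L=M=1$. For each block $i$, insert a new \emph{guard} hub $\gamma_i$ between the end of the spine and the branches of that block. Its threshold is one more than the number of non-key leaves below it. Raise the threshold of each key to its degree, and leave all other thresholds unchanged. Let $D_i$ consist of $\gamma_i$ and the keys below it. The guard needs one of these keys, and each key needs the guard. Hence every target set meets each of the $t$ disjoint sets $D_i$.

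Suppose that $\kappa=t$, and select the keys of a minimum cover, one per block. By Lemma \ref{lem:module}(a), whose proof uses no unselected key, the crown activates. It activates all non-key leaves. These and the selected keys activate all hubs, including the guards, and then the remaining keys follow. Thus $\OPT\leq t$.

Suppose instead that $\kappa>t$ and that $X$ is a target set with $|X|\leq t$. Then $X$ consists of keys and guards. Until the first crown hub activates, each leaf has at most one active neighbor outside $Q_1$, namely its guard. The process in $Q_1$ is therefore contained in the process with the original thresholds and help $1=\mu_1-M$. By Lemma \ref{lem:module}(b), fewer than $\sigma_1$ leaves activate. No crown hub can activate, a contradiction.

The instance has $O(t)$ hubs on each path and $2^{O(t)}$ leaves. By Lemma \ref{lem:embed}, it embeds with $\log n=O(\sqrt s)$. Time $n^{o(\log n)}$ would then be $2^{o(s)}$.
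\end{IEEEproof}

\section{Matching Algorithms}
\label{sec:upper}
This section first solves the fully wired case without inhibition. We then give exact and approximate algorithms for arbitrary signs and either wiring. No complexity assumption is used.

\subsection{Full Wiring Without Inhibition}
\begin{theorem}
\label{thm:greedy}
Given a rooted forest of height $h$, TSS with arbitrary thresholds on its undirected closure can be solved in time $O(nh^2)$. In particular, if all nodes of $G_d$ are excitatory, a minimum target set for any fixed point can be found in time $O(n\log^2n)$.
\end{theorem}

\begin{IEEEproof}
Let $V_v$ be the subtree of $v$. Its outside neighbors are exactly the proper ancestors of $v$. Say that $X$ \emph{settles} $v$ if these ancestors, together with $X\cap(V_v\setminus\{v\})$, activate all of $V_v$. There is a unique set $X$ such that
\begin{equation}
\label{eq:greedy}
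v\in X\iff X\text{ does not settle }v.
\end{equation}
It is found by processing the nodes from the leaves upward, in time $O(\sum_v|V_v|h)=O(nh^2)$.

Among the minimum target sets, let $X$ have the smallest total depth. We show that it satisfies (\ref{eq:greedy}). As a target set, $X$ settles every $v\notin X$. Suppose that it also settles some $v\in X$. If all proper ancestors of $v$ are in $X$, then $X\setminus\{v\}$ is a smaller target set, which is impossible.

Otherwise, fix an activation order for $X$, and let $u$ be the last proper ancestor of $v$ to activate. Put $X'=(X\setminus\{v\})\cup\{u\}$. Every neighbor of $v$ other than $u$ is a neighbor of $u$. Hence the nodes outside $X$ that preceded $u$ can be activated from $X'$ in the same order. All proper ancestors of $v$ are then active, so $v$ activates because it is settled. Thus $X'$ is a minimum target set of smaller total depth, a contradiction.

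If all nodes of $G_d$ are excitatory, then $\hat G$ is the disjoint union of the subgraphs induced by $\{i:x_i^*=0\}$ and $\{i:x_i^*=1\}$. This is the closure of a forest of height at most $d+k$.
\end{IEEEproof}

\subsection{Decomposition and Exact Selection}
For the rest of this section, $\hat G$ is any digraph given with a rooted tree of height $h=O(\log n)$, such that every arc joins an ancestor and a descendant. This covers both wirings with arbitrary signs.

Number the nodes $1,\ldots,n$ in preorder, so that each subtree is an interval beginning at its root. Let $P(v)$ consist of $v$ and its ancestors, and put $P(0)=P(n+1)=\emptyset$. For $0\leq y\leq z\leq n+1$, define a region and its boundary by
$$R(y,z)=\{v:y<v<z\}\setminus P(z),\qquad\partial(y,z)=P(y)\cup P(z).$$
The subtree of a node of $R(y,z)$ does not contain $z$, so it lies in $R(y,z)$. An ancestor of such a node lies in $P(y)$ if its number is at most $y$, and in $R(y,z)\cup P(z)$ otherwise. Thus all outside neighbors of a region lie in its boundary.

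\begin{definition}
A \emph{task} consists of $y$ and $z$, a linear order $\prec$ on $\partial=\partial(y,z)$, and a nonnegative integer demand $u(b)$ for each $b\in\partial$. Write $R=R(y,z)$. A set $X\subseteq R$ \emph{solves} the task if $\prec$ extends to a linear order of $R\cup\partial$, called a \emph{schedule}, in which each $v\in R\setminus X$ is preceded by at least $\theta(v)$ in-neighbors, and each $b\in\partial$ is preceded by at least $u(b)$ in-neighbors from $R$.
\end{definition}

The solutions of the task with $y=0$ and $z=n+1$ are the target sets.

\begin{lemma}
\label{lem:union}
Whether $X$ solves a task can be tested in polynomial time. If $X$ and $X'$ solve tasks that differ only in their demands $u$ and $u'$, then $X\cup X'$ solves the task with the coordinatewise maximum $\max(u,u')$.
\end{lemma}

\begin{IEEEproof}
List $X$ first. Then repeatedly append a node of $R$ that has enough listed in-neighbors, or the next boundary node if there is none. If a schedule exists, induction along it shows that this rule lists all of $R$, and that each node of $R$ scheduled before a boundary node $b$ is also listed before $b$. It therefore suffices to test this one order. Enlarging $X$ can only enlarge the set listed before each $b$, which gives the second claim.
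\end{IEEEproof}

Choose cut points $y=y_0\leq y_1\leq\cdots\leq y_t=z$. Write $R_i=R(y_{i-1},y_i)$, $\partial_i=\partial(y_{i-1},y_i)$, and $Z=\bigcup_i\partial_i$. Because subtrees are intervals, $R\cup\partial$ is the disjoint union of $Z,R_1,\ldots,R_t$.

A \emph{split} consists of such cut points, an order of $Z$ extending $\prec$, and a set $X_0\subseteq Z\cap R$. Let $I(b)$ be the set of in-neighbors of $b$ that precede it in $Z$, and define
$$r_b=\begin{cases}
u(b)-|I(b)\cap R|,&b\in\partial,\\
\theta(b)-|I(b)|,&b\in(Z\cap R)\setminus X_0,\\
0,&b\in X_0.
\end{cases}$$
The $i$th \emph{subtask} has region $R_i$, the induced order on $\partial_i$, and a demand $u_i$ to be chosen. We call $(u_1,\ldots,u_t)$ \emph{sufficient} if
\begin{equation}
\label{eq:sufficient}
\sum_{i:\,b\in\partial_i}u_i(b)\geq r_b\qquad\text{for every }b\in Z.
\end{equation}

\begin{lemma}
\label{lem:split}
Fix the cut points. A set $X\subseteq R$ solves the task if and only if, for some split with $X_0=X\cap Z$ and some sufficient demands, each $X\cap R_i$ solves the $i$th subtask. The demands may be taken to be at most $n$.
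\end{lemma}

\begin{IEEEproof}
Given a schedule, restrict it to $Z$ and to each $R_i\cup\partial_i$. Let $u_i(b)$ be the number of in-neighbors of $b$ in $R_i$ that precede it. These demands are sufficient.

Conversely, take schedules for the subtasks. Insert each maximal run of nodes of $R_i$ into the order of $Z$, immediately before the boundary node that follows the run, or at the end if there is none. The resulting order restricts to each given schedule, so the nodes of $R_i$ meet their requirements. The nodes of $Z$ meet theirs by (\ref{eq:sufficient}).
\end{IEEEproof}

The following is a directed version of the algorithm of \cite{benzwi}. It shows that Theorem \ref{thm:exact} is tight.

\begin{proposition}
A minimum target set can be computed in time $n^{O(\log n)}$.
\end{proposition}

\begin{IEEEproof}
Since $|\partial|\leq2h$, there are $n^{O(h)}$ tasks with demands at most $n$. Process them in increasing order of $z-y$. If $z-y\leq1$, the region is empty. Otherwise apply Lemma \ref{lem:split} with $t=2$ and $y_1=y+1$, and minimize over the $n^{O(h)}$ splits and sufficient demands.
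\end{IEEEproof}

\subsection{Searching for Demands}
The expensive step above is the enumeration of demands. We show that far fewer trials are needed if two answers may be combined by Lemma \ref{lem:union}.

Let $\Lambda$ be a power of two, and let $\Omega=\{0,\ldots,\Lambda-1\}^\Delta$. Divide the coordinates into blocks, where block $b$ has $t_b$ coordinates and $1\leq t_b\leq t$. As in (\ref{eq:sufficient}), a point is sufficient if its sum on each block $b$ is at least a given integer $r_b$.

\begin{lemma}
\label{lem:search}
Let $F\subseteq\Omega$ be closed under decreasing coordinates. Suppose that an oracle accepts every point of $F$, and possibly others. With at most $2(8t(1+\log\Lambda))^\Delta$ queries, one can either find accepted points $u,u'$ such that $\max(u,u')$ is sufficient, or correctly conclude that $F$ has no sufficient point. The running time is polynomial in this bound and the input length.
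\end{lemma}

\begin{IEEEproof}
A \emph{cell} of side $w$ for block $b$ is a product of $t_b$ intervals of the form $\{iw,\ldots,iw+w-1\}$, where $w\leq\Lambda$ is a power of two. Write $\underline\alpha$ for the least corner of a cell $\alpha$. The cell is \emph{viable} if it contains a point of sum at least $r_b$. A pair of cells $(\alpha,\beta)$ is \emph{good} if $\max(\underline\alpha,\underline\beta)$ has sum at least $r_b$. A sequence of cells for the first few blocks is \emph{excluded} if no sufficient point of $F$ lies in all of its cells.

We define a recursive procedure whose arguments are two sequences of equal length that form a good pair in each position. It either ends the whole search successfully, or names one of its arguments as excluded. Calling it on two empty sequences proves the lemma.

If the sequences cover all blocks, query their two least corners. If both are accepted, their maximum is sufficient and the search ends. If one is rejected, its sequence is excluded, since $F$ is closed downward.

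Otherwise let $b$ be the next block. Maintain families $\mathcal A$ and $\mathcal B$ of cells of a common side $w$, each starting with the single cell of side $\Lambda$. The invariant is that every sufficient point of $F$ in the first sequence has its block $b$ in a cell of $\mathcal A$, and similarly for the second sequence and $\mathcal B$. Repeat the following round.
\begin{enumerate}
\item Discard all cells that are not viable.
\item While there is a good pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$, append $\alpha$ and $\beta$ to the respective sequences and recurse. If the first extension is named, delete $\alpha$ from $\mathcal A$. Otherwise delete $\beta$ from $\mathcal B$.
\item If a family is empty, name its sequence and return. Otherwise replace each cell by its $2^{t_b}$ subcells of side $w/2$.
\end{enumerate}
Each step preserves the invariant. When $w=1$, every pair of viable cells is good, so the procedure returns within $1+\log\Lambda$ rounds.

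Suppose that both families are nonempty after step 2, and take $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. If $\underline\beta_i\geq\underline\alpha_i+tw$ for some $i$, then the sum of $\max(\underline\alpha,\underline\beta)$ is at least $\sum_j\underline\alpha_j+tw$. This is at least $r_b$ because $\alpha$ is viable, so the pair would be good. By symmetry, the two corners differ by less than $tw$ in every coordinate.

Each family therefore has at most $(2t)^{t_b}$ cells before subdivision, and at most $(4t)^{t_b}$ after it. Every recursive call that returns deletes a cell. One invocation thus makes at most
$$2(4t)^{t_b}(1+\log\Lambda)\leq(8t(1+\log\Lambda))^{t_b}$$
recursive calls. Multiplying over the blocks gives the bound.
\end{IEEEproof}

\subsection{Approximate Selection}
Algorithm \ref{alg:select} divides a budget among $t$ regions and uses Lemma \ref{lem:search} to coordinate them. The coordinates are the demands $u_i(b)$, with one block for each $b\in Z$, so that $\Delta\leq2th$. We take $\Lambda$ to be the least power of two above $n$.

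\begin{algorithm}[!htp]
\caption{Approximate solution of a task with budget $K$.}
\label{alg:select}
\begin{algorithmic}[1]
\Procedure{Select}{task, $K$}
\If{$K=0$}
\State \Return $\emptyset$ if it solves the task, and \textbf{fail} otherwise
\EndIf
\For{each split into $t$ regions with $|X_0|\leq K$}
\State Run the search of Lemma \ref{lem:search}, accepting $(u_1,\ldots,u_t)$ when
\Statex \hspace{4.5em}\textsc{Select} succeeds on all $t$ subtasks with budget $\lfloor K/t\rfloor$
\If{the search returns two points}
\State \Return the union of $X_0$ and the $2t$ sets found for these points
\EndIf
\EndFor
\State \Return \textbf{fail}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:select}
Let $2\leq t=O(\log n)$, $L\geq1$, and $K<t^L$. Any set returned by Algorithm \ref{alg:select} solves the task and has size at most $(2^L-1)K$. The algorithm succeeds whenever the task has a solution of size at most $K$, and it runs in time $n^{O(tL\log\log n)}$.
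\end{lemma}

\begin{IEEEproof}
We use induction on $L$, noting that a call with budget zero is answered exactly. A returned set is a solution by Lemmas \ref{lem:union} and \ref{lem:split}. Its size is at most
$$K+2t(2^{L-1}-1)\lfloor K/t\rfloor\leq(2^L-1)K.$$

Suppose that $X$ is a solution with $|X|\leq K$, and let $K'=\lfloor K/t\rfloor$. For $1\leq i<t$, let $y_i$ be the node of rank $i(K'+1)$ in $X$, or $z$ if there is none. Since $t(K'+1)>K$, each $R_i$ contains at most $K'$ nodes of $X$.

Consider the split that Lemma \ref{lem:split} provides for $X$. Let $F$ be the set of demands for which every subtask has a solution of size at most $K'$. This set is closed downward and contains a sufficient point. By induction, the oracle accepts all of $F$. The search therefore returns two points.

There are at most $(n+2)^t\,((t+1)h)!\,2^{(t+1)h}$ splits, and each leads to $(t\log n)^{O(th)}$ recursive calls. Since $t,h=O(\log n)$, the product is $n^{O(t\log\log n)}$. The recursion has depth at most $L$.
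\end{IEEEproof}

It remains to show that budgets up to $h$ suffice, even when $\OPT$ is much larger.

\begin{theorem}
\label{thm:upper}
Let $2\leq t=O(\log n)$ and $t^L>h$. A target set of size at most $2^{L+1}\OPT$ can be computed in time $n^{O(tL\log\log n)}$.
\end{theorem}

\begin{IEEEproof}
Run \textsc{Select} on the whole graph with $K=0,1,\ldots,h$. If it first succeeds at $K$, then $K\leq\OPT$, and we return its output. Otherwise $\OPT>h$.

The \emph{free task} $(y,z)$ has zero demands and an arbitrary boundary order. The part of any target set that lies in $R(y,z)$ solves it, since the boundary can be scheduled first. Put $y_0=0$. Given $y_{i-1}\leq n$, let $y_i$ be the least $z>y_{i-1}$ such that either $z=n+1$, or \textsc{Select} fails with budget $h$ on the free task $(y_{i-1},z+1)$. Stop when $y_m=n+1$.

With budget $h$, \textsc{Select} succeeds on each free task $(y_{i-1},y_i)$, either by minimality of $y_i$ or because the region is empty. The union of these solutions and the sets $P(y_i)$ is a target set of size at most $2^Lmh$.

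For $i<m$, the failure that defines $y_i$ shows that every target set has more than $h$ nodes in $\{y_{i-1}+1,\ldots,y_i\}$. These intervals are disjoint. Hence $\OPT\geq h\max\{1,m-1\}\geq mh/2$, which gives the ratio. We have made $O(n)$ top-level calls to \textsc{Select}.
\end{IEEEproof}

\begin{corollary}
\label{cor:tight}
Assume ETH, and let $T$ be regular with $(\log\log n)^3\leq T(n)\leq(\log n)^\delta$ for large $n$. For signed hierarchical networks with either wiring, the best approximation ratio attainable in time $n^{O(T(n))}$ is
$$(\log n)^{\Theta(1/\log T(n))}.$$
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem \ref{thm:apx}. For the upper bound, apply Theorem \ref{thm:upper} with $t=\lfloor T^{1/3}\rfloor$ and the least $L$ such that $t^L>h$. Then $L=O(\log\log n/\log T)$. Hence $2^{L+1}=(\log n)^{O(1/\log T)}$ and $tL\log\log n=O(T)$.
\end{IEEEproof}

\section{Conclusions and Future Work}
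\label{sec:conclusion}
This paper studied minimum target sets in hierarchical regulatory networks with a fixed number of copies per level. Under ETH, the logarithmic guarantee of Clark et al.\ cannot be reduced to a constant in polynomial time, and exact selection takes time $n^{\Theta(\log n)}$. Over the range of Corollary \ref{cor:tight}, the optimal ratio is determined up to a constant factor in the exponent. With the full wiring, removing inhibition makes the problem solvable in nearly linear time.

Two questions remain open. First, our approximation algorithm takes slightly more than polynomial time, so the best polynomial-time ratio is only known to lie between the bound of Corollary \ref{cor:poly} and $O(\log n)$. Second, for the full wiring our lower bounds concern the target set condition of \cite{clark}. We have proved them for the smallest input set that guarantees convergence only for the peripheral wiring, and it would be of interest to extend them to that quantity for the full wiring.

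\end{document}
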